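\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theorem*}{Theorem}
\newcommand{\PS}{\mathrm{PS}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Randomized Online Fair Division under Eligibility Constraints:\\
Near-Proportionality up to $\Theta(\log\log m)$ Items}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Indivisible items arrive online, and each must be given to one of its eligible agents. For $m$ agents with identical valuations, Biburger, Megow, and Shahkarami showed that deterministic algorithms miss eligibility-aware proportionality up to one item (Prop1) by a factor $\Theta(\log m)$ for goods and $\Theta(\sqrt m)$ for chores. They asked whether randomization helps.

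We determine how close a randomized algorithm can come to the exact proportional share, for arbitrary additive valuations and an oblivious adversary. For goods and for chores, and for every $\eps\in(0,1/2]$, all agents can meet their shares within a factor $1+\eps$ up to
\[
\Theta\bigl(\eps^{-1}\log(1+\eps\sqrt{\log m})\bigr)
\]
items with high probability, and this is optimal. The bound is $\Theta(\log\log m)$ for fixed $\eps$ and becomes $\Theta(\sqrt{\log m})$ for the exact share. It concerns the final allocation and does not depend on the number of items. One algorithm attains it for all $\eps$ at once and is exactly proportional in expectation. We also show that the optimal randomized Prop1 factor for goods is $\Theta(\log\log m)$.

The upper bounds come from an online rounding theorem for arbitrary fractional assignments on unrelated machines. The rounding preserves all marginals, and it replaces the exponential tail of the Chernoff bound by a doubly exponential one, on both sides of every machine's load.
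\end{abstract}

\section{Introduction}

Proportionality asks that each of $m$ agents receive its due part of a set of goods, or bear no more than its due part of a set of chores. With indivisible items this can only be met approximately. The usual remedies are to disregard a few items and to relax the share by a factor. The two have different effects. A large factor hurts an agent however many items there are, whereas the loss of a few items fades as its share grows.

In the online problem, each item must be assigned irrevocably when it arrives. Biburger, Megow, and Shahkarami~\cite{BMS26} study this problem under \emph{eligibility constraints}. In scheduling language, job $j$ may only go to a machine in a set $\M(j)$ of size $k_j$. If its size on machine $i$ is $p_{ij}$, the proportional share of $i$ is
\[
\PS_i=\sum_{j\,:\,i\in\M(j)}\frac{p_{ij}}{k_j}.
\]
Offline, every machine can meet this share up to one job~\cite{BMS26,SWL26}. It suffices to round the equal split with the methods of Lenstra, Shmoys, and Tardos~\cite{LST90} and of Bez\'akov\'a and Dani~\cite{BD05}. Online, with identical valuations, deterministic algorithms must also relax the share by a factor $\Theta(\log m)$ for goods and $\Theta(\sqrt m)$ for chores~\cite{BMS26}. With general valuations the factor is $\Omega(m)$ for chores~\cite{BMS26}. For goods it is then unbounded, even if any fixed number of items may be disregarded~\cite{NT26}.

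The conclusion of~\cite{BMS26} asks what randomization can do. Behind this lies the question of how much of offline assignment rounding survives online. Independent rounding keeps every load within a factor $1\pm\eps$ of its fractional value, up to $O(\eps^{-1}\log m)$ times the largest job size. We show that $\log m$ can be replaced by $\log\log m$, and we find the optimal dependence on $\eps$.

\subsection{Our Results}

An allocation is $\alpha$-Prop$c$ if every machine meets its share within a factor $\alpha$ after removing $c$ of its chores, or after adding $c$ goods for which it is eligible. Throughout, the input is fixed in advance. Guarantees refer to the final allocation, and hence to any one prescribed time. Our algorithms use exact real arithmetic, and we make no claim about running time. Let
\[
\Gamma(\eps,\ell)=\frac{\ln(1+\eps\sqrt\ell)}{\eps},\qquad \Gamma(0,\ell)=\sqrt\ell .
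\]

\paragraph{Proportionality for goods and chores.}
Our main result gives the trade-off between the two relaxations when the factor is near one.

\begin{theorem*}[informal; see Theorems~\ref{thm:main} and~\ref{thm:lower}]
Consider additive goods or additive chores under eligibility constraints, and let $\eps\in[0,1/2]$. The least $c$ for which a randomized online algorithm achieves $(1+\eps)$-Prop$c$ with high probability is $\Theta(\Gamma(\eps,\ln m))$.
\end{theorem*}

In this range, goods and chores therefore behave alike, in contrast with the separation for deterministic Prop1. For goods, the result also gives the Prop1 factor $O(\log\log m)$, which is optimal (Corollary~\ref{cor:prop1}). This is exponentially better than the deterministic optimum, and it does not need identical valuations. Table~\ref{tab:results} collects the bounds.

\begin{table}[t]
\centering
\small
\begin{tabular}{llll}
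\toprule
Notion & Items & Optimal bound & Sizes in lower bound\\
\midrule
Prop$c$ & both & $c=\Theta(\sqrt{\log m})$ & in $[2/3,4/3]$\\
$(1+\eps)$-Prop$c$, $0<\eps\le\frac12$ & both & $c=\Theta(\Gamma(\eps,\ln m))$ & in $[2/3,4/3]$\\
\quad if also $\eps\ge(\ln m)^{-1/10}$ & both & $c=\Theta(\eps^{-1}\log\log m)$ & unit\\
$\alpha$-Prop1 & goods & $\alpha=\Theta(\log\log m)$ & unit\\
\bottomrule
\end{tabular}
\caption{Randomized algorithms against an oblivious adversary. The upper bounds allow arbitrary additive valuations and eligibility sets. The lower bounds use two eligible machines per job.}
\label{tab:results}
\end{table}

\paragraph{Online rounding.}
The underlying rounding theorem is not tied to the equal split.

\begin{theorem*}[informal; see Theorem~\ref{thm:round} and Corollary~\ref{cor:round}]
Any fixed fractional assignment on unrelated machines can be rounded online, preserving all marginals. If a machine has fractional load $\mu$ and largest job size $p$, then with probability at least $1-\delta$ its load $L$ satisfies
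\[
|L-\mu|\le\eps\mu+O\bigl(\Gamma(\eps,\ln(3/\delta))\bigr)\,p\qquad\text{for all }\eps\in[0,1].
\]
\end{theorem*}

In particular, with high probability all loads are preserved within a factor $1\pm\eps$ once each fractional load is at least a large constant times $\eps^{-2}p\log\log m$. The corresponding condition for independent rounding has $\log m$ in place of $\log\log m$; see, for example, its use for the online Santa Claus problem in~\cite{HKPS22}.

\subsection{Overview of techniques}

Rounding the fractions one binary digit at a time, in the manner of Lov\'asz, Spencer, and Vesztergombi~\cite{LSV86}, reduces assignment to choosing signs for vectors online. For that problem, Aden-Ali~\cite{AA26} runs three stationary Gaussian walks with steps in $\{-u,0,u\}$ and couples them so that their steps add up to $\pm u$. We use his coupling. It requires that no state be likely to reject both moves.

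We need a stationary law with a much lighter tail, and take the density proportional to $\exp(-Me^{z^2/M})$ in each coordinate. Far from the origin this density is so curved that a Metropolis walk can reject both moves. Our main idea is to combine each move with a slight contraction toward the origin. The contraction outweighs the curvature at every state. Its accumulated effect is bounded by a weighted average of stationary variables, so it has the same light tail. The moves now come in four kinds, and we obtain transition probabilities suitable for the coupling from a fixed-point equation (Section~\ref{sec:sign}).

Section~\ref{sec:round} turns signs into assignments. Section~\ref{sec:prop} passes from an additive error to Prop$c$, where the error must be paid for with actual jobs. For chores this requires control of the number of large jobs across many size classes, which we obtain from two further families of counters.

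\subsection{Related Work}

\paragraph{Online fair division.}
Without eligibility constraints, Choo et al.~\cite{CFK26} show that uniformly random allocation of goods has Prop1 factor $\Theta(\log(m/\delta))$ with probability $1-\delta$. Cohen, Teh, and Wooldridge~\cite{CTW26} and Chen and Long~\cite{CL26} study better randomized rules. To our knowledge, the former were the first to obtain a doubly logarithmic factor in that model. Du and Sun~\cite{DS26} give deterministic factors that depend on the number of goods. In these works every agent's claim on every item is $1/m$.

\paragraph{Online rounding in scheduling and matching.}
Lattanzi et al.~\cite{LLMV20} and Li and Xian~\cite{LX21} show that randomized online rounding loses a factor $\Theta(\log\log m/\log\log\log m)$ in makespan. That bound is sharper than ours when the largest job is comparable to the makespan. Ours is two-sided, refers to each machine's own load, and has factor $1+\eps$. Gao et al.~\cite{GHH21} bound the probability that an element is never selected. Their bound is doubly exponential in the element's total fraction when all fractions are $1/2$, and exponential in its cube for general fractions.

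\paragraph{Carpooling and online discrepancy.}
For unit sizes, $\PS_i$ is the fair share in the carpool problem of Fagin and Williams~\cite{FW83}. For $n$ unit jobs with two eligible machines each, Lei~\cite{Lei26} achieves error $O((\log n)^{1/3})$, matching a lower bound of Ajtai et al.~\cite{AAN98}. For vectors of norm at most one, Kulkarni, Reis, and Rothvoss~\cite{KRR24} find signs online with subgaussian prefix sums, and Halpern et al.~\cite{HPVX25} treat more than two colors. Stationary walks for this problem go back to Liu, Sah, and Sawhney~\cite{LSS22}. Altschuler and Tikhomirov~\cite{AT26} apply the coupling of~\cite{AA26} to a compactly supported density. Their coupling can fail at each step, and their failure bound is useful when the sparsity parameter exceeds $\log n$. Subgaussian signing accounts for the additive error $O(\sqrt{\log m})$ at $\eps=0$. What is new in our signing theorem is the faster decay, which yields the improvement for $\eps\gg1/\sqrt{\log m}$.

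\section{Preliminaries}

There are $m\ge3$ machines, and jobs $1,\dots,n$ arrive in order, with $n$ unknown. Job $j$ reveals $\M(j)$ and sizes $p_{ij}\ge0$ for $i\in\M(j)$. The algorithm then picks $\sigma(j)\in\M(j)$. The load of machine $i$ is $L_i=\sum_{j:\sigma(j)=i}p_{ij}$. All implied constants are absolute.

\paragraph{Approximate proportionality.}
For chores, $\sigma$ is \emph{$\alpha$-Prop$c$} if every machine $i$ has a set $B$ of at most $c$ jobs assigned to it with
$L_i-\sum_{j\in B}p_{ij}\le\alpha\,\PS_i$.
For goods, $B$ consists of at most $c$ jobs for which $i$ is eligible and which it did not receive, and the requirement is
$L_i+\sum_{j\in B}p_{ij}\ge\PS_i/\alpha$.
For $c=1$ these are the notions of~\cite{BMS26}. We omit $\alpha$ when it is $1$.

\paragraph{Two auxiliary functions.}
The function $\Gamma(\eps,\ell)$ is continuous and decreasing in $\eps\ge0$. For $t\ge1$ it satisfies
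\begin{equation}\label{eq:gamma}
\Gamma(\eps/t,\ell)\le t\,\Gamma(\eps,\ell),\qquad \Gamma(\eps,t\ell)\le\sqrt t\,\Gamma(\eps,\ell).
\end{equation}
We also use
\[
g(V,\ell)=\sqrt{V\ln(1+\ell/V)},\qquad g(\infty,\ell)=\sqrt\ell .
\]
It is increasing in both arguments, and $g(tV,t\ell)=\sqrt t\,g(V,\ell)$. The following inequality is proved in Appendix~\ref{app:omitted}.

\begin{lemma}\label{lem:conj}
For all $V,\ell,\beta>0$ we have $g(V,\ell)\le\beta V+2\Gamma(\beta,\ell)$.
\end{lemma}

\section{Online Signing with Doubly Exponential Tails}\label{sec:sign}

In this section, finitely supported vectors arrive one by one, and each must be given a sign.

\begin{theorem}\label{thm:sign}
There are a constant $C_0$ and a randomized online algorithm that assigns signs $\chi_t\in\{-1,1\}$ to any fixed sequence $v_1,\dots,v_n$ with $\|v_t\|_2\le1$ so that the following holds. We have $\E\chi_t=0$ for all $t$. For every coordinate $\kappa$, every $\ell\ge1$, and every $V\ge\max\{1,\sum_tv_t(\kappa)^2\}$,
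\[
\Pr\Bigl[\Bigl|\sum_t\chi_tv_t(\kappa)\Bigr|>C_0\,g(V,\ell)\Bigr]\le e^{-\ell}.
\]
The algorithm is given none of $n$, $V$, and $\ell$.
\end{theorem}

For comparison, Hoeffding's inequality for independent signs gives $O(\sqrt{V\ell})$, and subgaussian signing~\cite{KRR24,AA26} gives $O(\sqrt\ell)$. The quantity $g(V,\ell)$ is at most both $\sqrt\ell$ and $\sqrt{V\ln(1+\ell)}$.

\subsection{Known Budgets}

We first assume that each coordinate $\kappa$ comes with a \emph{budget} $M_\kappa\in[1,\infty]$ such that $\sum_tv_t(\kappa)^2\le M_\kappa$. Define
\[
\psi_M(z)=M\bigl(e^{z^2/M}-1\bigr),\qquad \psi_\infty(z)=z^2 .
\]
This function is even and convex, it vanishes at $0$, and its inverse on $[0,\infty)$ is $g(M,\cdot)$. Let $\nu_M$ be the law on $\mathbb R$ with density proportional to $e^{-\psi_M}$. Convexity gives $\psi_M(z)/2\ge\psi_M(z/2)$. Hence $Z\sim\nu_M$ satisfies
\begin{equation}\label{eq:moment}
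\E\,e^{\psi_M(Z)/2}\le\frac{\int e^{-\psi_M(z/2)}\,dz}{\int e^{-\psi_M(z)}\,dz}=2 .
\end{equation}
Let $\nu$ be the product of the laws $\nu_{M_\kappa}$ over the finitely many coordinates that the input uses, and let $f$ be its density.

Fix a vector $u$ with $\|u\|_2\le1/4$. Put $q_\kappa=u_\kappa^2/M_\kappa$ and $\lambda_\kappa=e^{-2q_\kappa}$. For $\tau\in\{-1,1\}$, define an invertible affine map and its density ratio by
\[
(\Theta_\tau z)_\kappa=\lambda_\kappa z_\kappa+\tau u_\kappa,\qquad
\rho_\tau(z)=\frac{f(\Theta_\tau z)}{f(z)}\prod_\kappa\lambda_\kappa .
\]
Write $\rho=\rho_1+\rho_{-1}$. The purpose of the contraction is to make $\rho$ large everywhere.

\begin{lemma}\label{lem:ratio}
For every $z$ we have $\rho(z)\ge3/2$.
\end{lemma}

\begin{proof}
Consider one coordinate with finite budget, drop its index, and put $y=z^2/M$. We use $\cosh t\le e^{t^2/2}$ and $\lambda^2(1+2q)\le e^{-2q}\le1-q$, which holds since $q\le1/16$. This gives
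\begin{align*}
\tfrac12\sum_{\tau=\pm1}e^{(\lambda z+\tau u)^2/M}
&=e^{\lambda^2y+q}\cosh(2\lambda zu/M)
\le e^{\lambda^2(1+2q)y+q}\\
&\le e^{(1-q)y+q}\le(1-q)e^y+qe\le e^y+2q .
\end{align*}
Thus $\frac12\sum_\tau\psi_M(\lambda z+\tau u)\le\psi_M(z)+2u^2$. The same is true for $M=\infty$, where $\lambda=1$. Sum this over the coordinates, and note that $\prod_\kappa\lambda_\kappa\ge e^{-2\|u\|_2^2}$ because all budgets are at least $1$. We obtain
\[
\rho\ge2\sqrt{\rho_1\rho_{-1}}\ge2e^{-4\|u\|_2^2}\ge2e^{-1/4}>3/2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:kernel}
There is a random transition from a state $z$ to a state $z'$, carrying a label $\xi\in\{-1,0,1\}$, that reads and changes only coordinates in the support of $u$ and has the following properties.
\begin{enumerate}
\item[(a)] From every $z$, each of the labels $1$ and $-1$ has probability at most $1/3$, and together they have probability at least $1/3$.
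\item[(b)] If $z\sim\nu$, then $z'\sim\nu$ and $\E\xi=0$.
\item[(c)] In every outcome, $|\xi u_\kappa-(z'_\kappa-z_\kappa)|\le2q_\kappa(|z_\kappa|+|z'_\kappa|)$ for all $\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the measurable $[0,1]$-valued functions of the coordinates in the support of $u$, with the supremum metric. By Lemma~\ref{lem:ratio}, the map
$b\mapsto(1-\max_\tau b\circ\Theta_\tau^{-1})/\rho$
sends this complete space to itself and contracts distances by a factor $2/3$. Its fixed point satisfies
\begin{equation}\label{eq:fixed}
b(z)\rho(z)+\max_{\tau}b(\Theta_\tau^{-1}z)=1\qquad\text{for all }z.
\end{equation}
For each $\tau\in\{-1,1\}$, allow two moves from $z$:
\begin{itemize}
\item a \emph{forward} move to $\Theta_\tau z$, with label $\tau$ and probability $\frac13b(z)\rho_\tau(z)$;
\item a \emph{backward} move to $\Theta_\tau^{-1}z$, with label $-\tau$ and probability $\frac13b(\Theta_\tau^{-1}z)$.
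\end{itemize}
By~\eqref{eq:fixed}, each label has probability at most $1/3$, and the four probabilities sum to at least $1/3$. With the remaining probability, stay at $z$ with label $0$. This proves~(a).

For every measurable set $A$, a change of variables gives
\[
\int_Ab(z)\rho_\tau(z)f(z)\,dz=\int_{\Theta_\tau A}b(\Theta_\tau^{-1}y)f(y)\,dy .
\]
So under $\nu$, each forward move carries the same mass as the backward move that undoes it. Hence $(z,z',\xi)$ and $(z',z,-\xi)$ have the same law, which proves~(b).

Finally, $\xi u_\kappa-(z'_\kappa-z_\kappa)$ equals $(1-\lambda_\kappa)z_\kappa$ for a forward move, $-(1-\lambda_\kappa)z'_\kappa$ for a backward move, and $0$ otherwise. Since $1-\lambda_\kappa\le2q_\kappa$, we get~(c).
\end{proof}

Property (a) is the hypothesis of the following coupling. Its proof is recalled in Appendix~\ref{app:omitted}.

\begin{lemma}[{Aden-Ali~\cite[Lemma~6]{AA26}}]\label{lem:couple}
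Take three laws on $\{-1,0,1\}$. Suppose that each gives probability at most $1/3$ to either of $1$ and $-1$, and at least $1/3$ to the two together. Then they have a coupling whose three values always sum to $1$ or $-1$.
\end{lemma}

\paragraph{Contracting-walk algorithm.}
Maintain three states, each initially distributed as $\nu$; a coordinate is sampled when it is first used. When $v_t$ arrives, advance each state by the transition of Lemma~\ref{lem:kernel} for $u=v_t/4$. To do so, draw the three labels jointly by Lemma~\ref{lem:couple}, and then draw each move conditionally on its label. Output the sum of the labels as $\chi_t$.

\begin{lemma}\label{lem:budget}
The algorithm satisfies $\E\chi_t=0$. For every coordinate $\kappa$ and every $\ell>0$,
\[
\Pr\Bigl[\Bigl|\sum_t\chi_tv_t(\kappa)\Bigr|>27\,g(M_\kappa,2\ell)\Bigr]\le2e^{-\ell}.
\]
\end{lemma}

\begin{proof}
Given the whole past, each walk follows the transition of Lemma~\ref{lem:kernel} from its own state. These transitions are determined by the fixed input. By~(b) and induction, each state has law $\nu$ at every time, and $\E\chi_t=0$.

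Write $M=M_\kappa$ and $q_t=v_t(\kappa)^2/(16M)$, so that $\sum_tq_t\le1/16$. Let $Z_0,\dots,Z_n$ be the values of coordinate $\kappa$ in one walk, and let $\xi_t$ be its labels. Summing~(c) gives
\[
\Bigl|\sum_t\xi_tv_t(\kappa)\Bigr|\le4\Bigl(|Z_0|+|Z_n|+\sum_t2q_t(|Z_{t-1}|+|Z_t|)\Bigr).
\]
The coefficients on the right are deterministic and sum to at most $9$. Adding the three walks, we get $|\sum_t\chi_tv_t(\kappa)|\le27Y$, where $Y$ is a fixed convex combination of absolute values of variables with law $\nu_M$. Whatever their dependence, Jensen's inequality and~\eqref{eq:moment} give $\E e^{\psi_M(Y)/2}\le2$. By Markov's inequality, $\psi_M(Y)>2\ell$ has probability at most $2e^{-\ell}$.
\end{proof}

\subsection{Unknown Budgets}

\begin{proof}[Proof of Theorem~\ref{thm:sign}]
Replace each coordinate $\kappa$ by copies with budgets $1,4,16,\dots$ and one copy with budget $\infty$. Enter $v_t(\kappa)/\sqrt2$ in two of them: the copy with infinite budget, and the copy with the least finite budget that is at least $\sum_{s\le t}v_s(\kappa)^2$. The new vectors have norm at most $1$ and respect all budgets. Run the contracting-walk algorithm on them.

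Suppose that $V\ge\ell$. Apply Lemma~\ref{lem:budget} with parameter $\ell+1$ to the copy with infinite budget. The resulting bound $O(\sqrt\ell)$ suffices, because $g(V,\ell)\ge\sqrt{\ell\ln2}$.

Suppose that $V<\ell$, and let $4^K\in[V,4V)$ be a power of four. Only the finite budgets $4^{K-h}$ with $0\le h\le K$ are used. Apply Lemma~\ref{lem:budget} to the copy with budget $4^{K-h}$, with parameter $\ell+h+2\le3\cdot2^h\ell$. The failure probabilities sum to less than $e^{-\ell}$. Since $\ln(1+\ell/V)\ge\ln2$,
\[
g(4^{K-h},6\cdot2^h\ell)^2\le4^{1-h}V\ln(1+8^{h+1}\ell/V)\le4^{1-h}(3h+4)\,g(V,\ell)^2 .
\]
The signed sums in these copies add up to $\sum_t\chi_tv_t(\kappa)/\sqrt2$, and their bounds add up to $O(g(V,\ell))$.
\end{proof}

\section{Online Rounding of Fractional Assignments}\label{sec:round}

We allow each machine to keep several statistics of its jobs, which we call \emph{counters}. Different machines have disjoint sets of counters. Job $j$ arrives with a probability vector $x_j=(x_{ij})_i$. For each machine $i$, it also specifies a finitely supported vector $w_{ij}\ge0$ of weights on the counters of $i$, with $\|w_{ij}\|_2\le1$.

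\begin{theorem}\label{thm:round}
There are a constant $C_1$ and a randomized online algorithm with the following properties on every fixed input. Job $j$ is assigned to machine $i$ with probability $x_{ij}$. Consider a counter $\kappa$ of machine $i$ whose weights are all at most $\omega\in(0,1]$, and put
\[
\mu=\sum_jx_{ij}w_{ij}(\kappa),\qquad L=\sum_{j:\sigma(j)=i}w_{ij}(\kappa).
\]
For every $\ell\ge1$, with probability at least $1-e^{-\ell}$,
\[
|L-\mu|\le\eps(\mu+1/\omega)+C_1\Gamma(\eps/\omega,\ell)\qquad\text{for all }\eps\in[0,1].
\]
\end{theorem}

\paragraph{Digit-by-digit algorithm.}
For each level $r\ge1$, keep an independent instance of the algorithm of Theorem~\ref{thm:sign}. When job $j$ arrives, draw a fresh uniform $U\in[0,1)$ and replace each partial sum $X$ of $x_j$ by $2^{-j}\lfloor2^jX+U\rfloor$. The result is a probability vector $x_j^{(j)}$ with entries in $2^{-j}\mathbb Z$ and mean $x_j$. Each entry has changed by at most $2^{-j}$. Set $x_j^{(r)}=x_j^{(j)}$ for $r>j$.

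For $r=j,\dots,1$, obtain $x_j^{(r-1)}$ from $x_j^{(r)}$ as follows. The number of entries that are odd multiples of $2^{-r}$ is even, so pair their machines in order of index. For each pair $(a,b)$, submit $(w_{aj}-w_{bj})/\sqrt2$ to level $r$. If the answer is $\chi$, add $\chi2^{-r}$ to entry $a$ and subtract it from entry $b$. Entries stay nonnegative, and zero entries stay zero. The unit vector $x_j^{(0)}$ names the machine $\sigma(j)$.

\begin{proof}[Proof of Theorem~\ref{thm:round}]
Condition on the initial roundings and on the randomness of all levels above $r$. The input of level $r$ is then a fixed sequence of vectors of norm at most $1$, so Theorem~\ref{thm:sign} applies. In particular, $x_j^{(r-1)}$ has conditional mean $x_j^{(r)}$. This proves the claim about the marginals.

Put $\mu_r=\sum_jx_{ij}^{(r)}w_{ij}(\kappa)$. Then $\mu_0=L$ and $|\mu_n-\mu|\le1$. The difference $\mu_{r-1}-\mu_r$ is $\sqrt2\cdot2^{-r}$ times the signed sum of level $r$ in coordinate $\kappa$. Job $j$ contributes to that coordinate only if $x_{ij}^{(r)}\ge2^{-r}$, so the squared contributions sum to at most $2^r\omega\mu_r$. Apply Theorem~\ref{thm:sign} with $V=2^r(1+\omega\mu_r)$ and parameter $\ell+r\le2^r\ell$. Except with probability $e^{-\ell-r}$,
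\[
|\mu_{r-1}-\mu_r|\le\sqrt2\,C_0\,2^{-r/2}\,g(1+\omega\mu_r,\ell).
\]
With probability at least $1-e^{-\ell}$, this holds for all $r\ge1$. Let $\Delta=\max_{0\le r\le n}|\mu_r-\mu|$. Summing over the levels and using $g(1,\ell)\ge\sqrt{\ln2}$, we get
\[
\Delta\le C\,g\bigl(1+\omega(\mu+\Delta),\ell\bigr)
\]
for a constant $C\ge1$. For $\eps\in(0,1]$, apply Lemma~\ref{lem:conj} with $\beta=\eps/(2C\omega)$, and then~\eqref{eq:gamma}. This yields
\[
\Delta\le\tfrac\eps2(1/\omega+\mu+\Delta)+4C^2\,\Gamma(\eps/\omega,\ell).
\]
Rearranging gives the claim with $C_1=8C^2$. The case $\eps=0$ follows by continuity.
\end{proof}

\paragraph{General sizes.}
A job has \emph{class} $h\in\mathbb Z$ on machine $i$ if $2^{h-1}<p_{ij}\le2^h$. Give each machine one \emph{load counter} per class. On the counter of class $h$, jobs of that class have weight $p_{ij}/2^{h+1}$ and all others have weight $0$. For a fixed machine, let $L_{\le h}$ be the total size of the jobs it receives in classes at most $h$, and let $\mu_{\le h}$ be the sum of $x_{ij}p_{ij}$ over these classes. Other ranges of classes are denoted in the same way.

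\begin{lemma}\label{lem:classes}
There is a constant $C_2\ge1$ such that the following holds whenever the counters include the load counters. Fix a machine, a class $h$, and $\ell\ge1$. With probability at least $1-2e^{-\ell}$,
\[
|L_{\le h}-\mu_{\le h}|\le\tfrac\eps2\,\mu_{\le h}+C_2\,\Gamma(\eps,\ell)\,2^h\qquad\text{for all }\eps\in[0,1].
\]
\end{lemma}

\begin{proof}
For each $t\ge0$, apply Theorem~\ref{thm:round} to the load counter of class $h-t$, with $\omega=1$ and parameters $\eps/2$ and $\ell+t$. The failure probabilities sum to at most $2e^{-\ell}$. By~\eqref{eq:gamma} and $\Gamma(\eps,\ell)\ge\ln2$, the error in this class is at most
$\frac\eps2\mu_{h-t}+O(2^{h-t}\sqrt{1+t}\;\Gamma(\eps,\ell))$.
Sum over $t$.
\end{proof}

Taking $h$ to be the highest class on the machine gives the result for unrelated machines.

\begin{corollary}\label{cor:round}
Any fixed fractional assignment $x$ with sizes $p_{ij}\ge0$ can be rounded online so that $\Pr[\sigma(j)=i]=x_{ij}$ and the following holds. For each machine $i$ and each $\ell\ge1$, with probability at least $1-2e^{-\ell}$,
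\[
\Bigl|L_i-\sum_jx_{ij}p_{ij}\Bigr|\le\eps\sum_jx_{ij}p_{ij}+2C_2\,\Gamma(\eps,\ell)\max_{j:x_{ij}>0}p_{ij}\qquad\text{for all }\eps\in[0,1].
\]
\end{corollary}

\section{Online Proportionality for Goods and Chores}\label{sec:prop}

\subsection{Upper Bound}

Corollary~\ref{cor:round} does not yet give Prop$c$, because a machine may have only one job of nearly the largest size. We therefore apply Lemma~\ref{lem:classes} below a suitable class and treat the jobs above it separately.

\begin{theorem}\label{thm:main}
There is a randomized online algorithm with the following properties on every fixed instance with additive valuations. Each job $j$ goes to each eligible machine with probability $1/k_j$. With probability at least $1-1/m$, the allocation is $(1+\eps)$-Prop$c$ with $c=O(\Gamma(\eps,\ln m))$ for all $\eps\in[0,1]$ simultaneously, both for goods and for chores.
\end{theorem}

Let $\ell=A\ln m$ for a sufficiently large constant $A$, and set
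\[
D_\eps=\lceil C_2\Gamma(\eps,\ell)\rceil,\qquad K=\lceil\log_2(D_0m)\rceil,\qquad W=\lceil\log_2(D_0K)\rceil .
\]
For $\eps\in[0,1]$ we have $\ln(1+\sqrt\ell)\le D_\eps\le D_0=O(\sqrt\ell)$. Moreover $K=O(\ell)$, and so $W=O(\log\ell)=O(D_\eps)$.

\paragraph{Three-counter algorithm.}
Assign jobs with $k_j=1$ directly. Round all others by Theorem~\ref{thm:round}, with $x_{ij}=1/k_j$ for $i\in\M(j)$. We call $x_{ij}\in[1/m,1/2]$ the \emph{mass} of job $j$ on machine $i$. A job is \emph{rare} on $i$ if the jobs of its class that have arrived so far, itself included, have total mass at most $1/K$. Each machine has three kinds of counters.
\begin{enumerate}
\item \textbf{Load counters}, as defined above.
\item \textbf{Window counters.} For each $h\in\mathbb Z$, one counter gives weight $1/(2\sqrt W)$ to every job in the classes $h+1,\dots,h+W$.
\item \textbf{Block counters.} Partition $\mathbb Z$ into blocks of $K$ consecutive classes. For each block, one counter gives weight $1/2$ to every rare job in the block.
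\end{enumerate}
All other weights are zero, including those of ineligible jobs and jobs of size zero. A job lies in $W$ windows, so $\|w_{ij}\|_2^2\le3/4$. The rare jobs in any block have total mass at most $1$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The marginals follow from Theorem~\ref{thm:round}. Fix a machine. A job with $k_j=1$ adds the same amount to its load and its share, which preserves both guarantees. We may thus restrict attention to its eligible jobs with $k_j\ge2$ and positive size, and assume there is at least one. Let $\mu$ be their contribution to the share.

Fix $\eps$ and put $D=D_\eps$. In each setting we choose a class $h$ that depends only on the input, the machine, and the integer $D$. We use the event of Lemma~\ref{lem:classes} for $h$ and for $h-1$, which gives
\begin{equation}\label{eq:two}
|L_{\le h'}-\mu_{\le h'}|\le\tfrac\eps2\,\mu_{\le h'}+D\,2^{h'}\qquad\text{for }h'\in\{h-1,h\}.
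\end{equation}
The failure probabilities are added up at the end.

\medskip\noindent\emph{Goods.}
If there are fewer than $2D$ jobs, add all those that the machine did not receive. Otherwise let $h$ be the class of the $2D$-th largest job. Add all missing jobs of classes above $h$; there are fewer than $2D$. Also add $2D$ missing jobs of class $h$, or all of them if there are fewer.

If $2D$ jobs of class $h$ were added, they are worth at least $D2^h$. By~\eqref{eq:two}, the resulting value is at least
\[
\mu_{>h}+L_{\le h}+D2^h\ge(1-\eps/2)\mu .
\]
Otherwise the machine now has every job of class at least $h$. These jobs are worth at least $2D\cdot2^{h-1}$, and at most half of their value is counted in $\mu_{\ge h}$. The resulting value is then at least
\[
\mu_{\ge h}+D2^{h-1}+L_{\le h-1}\ge(1-\eps/2)\mu .
\]
Since $1-\eps/2\ge1/(1+\eps)$, adding at most $4D$ goods suffices.

\medskip\noindent\emph{Chores.}
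Let $h$ be the largest integer with $\mu_{\ge h}\ge D2^{h-1}$. Remove all received jobs of classes above $h$. Also remove $2D$ received jobs of class $h$, or all of them if there are fewer. In the first case the remaining load is at most $L_{\le h}-D2^h\le(1+\eps/2)\mu$. In the second case it is
\[
L_{\le h-1}\le(1+\eps/2)\mu_{\le h-1}+D2^{h-1}\le(1+\eps/2)\mu .
\]

It remains to count the received jobs of classes above $h$. By maximality, $\mu_{>h}<D2^h$. Hence these classes have total mass less than $D$, and class $h+t$ has mass less than $D2^{1-t}$ for $t\ge1$.

Apply Theorem~\ref{thm:round} to the window counter of $h$, with $\omega=1/(2\sqrt W)$ and with $1$ in place of $\eps$. After division by $\omega$, it bounds the number of received jobs in the classes $h+1,\dots,h+W$ by
\[
2D+4W+C_1\ln\bigl(1+2\sqrt{W\ell}\bigr)=O(D).
\]
For $t>W$, class $h+t$ has mass less than $1/K$, so all its jobs are rare. For $t>K$, it has mass less than $1/m$, so it is empty. All remaining jobs above class $h$ are therefore counted by two fixed block counters. By Theorem~\ref{thm:round} with $\omega=1/2$ and $1$ in place of $\eps$, each of these counts at most $6+C_1\ln(1+2\sqrt\ell)=O(D)$ received jobs. Thus $O(D)$ chores were removed in total.

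\medskip
For each machine and each integer $D\le D_0$, we used Lemma~\ref{lem:classes} four times and Theorem~\ref{thm:round} three more times. Each of these events covers all $\eps$ at once. The total failure probability is at most $11mD_0e^{-\ell}$, which is at most $1/m$ if $A$ is large enough. Finally, $D_\eps=O(\Gamma(\eps,\ln m))$ by~\eqref{eq:gamma}.
\end{proof}

\subsection{Lower Bound}

We now show that the number of disregarded jobs is optimal, even for an algorithm designed for a single $\eps$ and a single setting.

\begin{theorem}\label{thm:lower}
There is a constant $\gamma>0$ such that the following holds for all sufficiently large $m$ and all $\eps\in[0,1/2]$, for goods and for chores. Let $c\le\gamma\,\Gamma(\eps,\ln m)$. Every randomized online algorithm has a fixed instance on which it achieves $(1+\eps)$-Prop$c$ with probability at most $e^{-\sqrt m}$. In this instance each job has two eligible machines, and all sizes lie in $[2/3,4/3]$. If $\eps\ge(\ln m)^{-1/10}$, all sizes can be taken to be $1$.
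\end{theorem}

In this subsection, $\ell=\ln m$. We use the standard device of guessing the replies to a short adaptive strategy; compare~\cite{AAN98,LLMV20,KRR24}.

\begin{lemma}\label{lem:guess}
Suppose an adaptive adversary can always force a violation of $\alpha$-Prop$c$ using at most $\ell$ machines and at most $\ell/2$ jobs, each with two eligible machines. Then, for large $m$, every randomized algorithm has a fixed instance, made of disjoint plays of this strategy, on which it achieves $\alpha$-Prop$c$ with probability at most $e^{-\sqrt m}$.
\end{lemma}

\begin{proof}
The strategy is a binary tree of depth at most $\ell/2$. On each of $\lfloor m/\ell\rfloor$ disjoint groups of machines in turn, release the jobs along a root-to-leaf path chosen by independent fair coins. Condition on the algorithm's randomness and on the earlier groups. The algorithm's replies to the strategy then determine one path. That path is chosen with probability at least $2^{-\ell/2}\ge m^{-0.35}$, and in that case a machine of the group violates the guarantee. So the success probability is at most $\exp(-\lfloor m/\ell\rfloor m^{-0.35})\le e^{-\sqrt m}$. By averaging, the same bound holds for some fixed choice of paths.
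\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We construct strategies for Lemma~\ref{lem:guess}. Define the \emph{score} of machine $i$ as $z_i=2(L_i-\PS_i)$ for chores and $z_i=2(\PS_i-L_i)$ for goods. A job with eligible machines $a,b$ changes $(z_a,z_b)$ by $\pm(p_{aj},-p_{bj})$, where the algorithm chooses the sign. Let $P_i=2\PS_i$ be the total size of the jobs for which $i$ is eligible. If all sizes are at most $4/3$, then in either setting $(1+\eps)$-Prop$c$ implies
\[
z_i-\eps P_i\le8c/3 .
\]
It therefore suffices to force $z_i-\eps P_i=\Omega(\Gamma(\eps,\ell))$ on some machine.

\medskip\noindent\emph{Case 1: $\eps\ge\ell^{-1/10}$.}
Let $T=\lfloor\ln\ell/(100\eps^2)\rfloor$, so that $T\ge1/\eps$ for large $m$. Write $S_t$ for a sum of $t$ independent uniform signs, and put $k=\lceil(1/2+\eps)T\rceil$. The standard entropy bound on binomial coefficients gives
\[
\pi\coloneqq\Pr[S_T\ge2\eps T]\ge\binom Tk2^{-T}\ge\frac{e^{-4T(k/T-1/2)^2}}{T+1}\ge\frac{e^{-16\eps^2T}}{T+1}\ge\frac{\ell^{-0.16}}{T+1}.
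\]
Start with $N=\lceil(T^2+1)/\pi\rceil$ active machines and play $T$ rounds. In each round, pair active machines of equal score, retire the at most one unpaired machine of each score, and release one unit job for every pair. Since $NT=O(T^4\ell^{0.16})=o(\ell)$, the strategy is small enough.

After $t$ rounds, consider the sum of $\Pr[z_i+S_{T-t}\ge2\eps T]$ over the active machines. In a pair of equal scores, one score rises by $1$ and the other falls by $1$, so the pair's contribution to this sum is preserved. A retirement costs at most $1$. Before round $t$ there are at most $t$ distinct active scores, so at most $T^2$ machines retire. The sum starts at $N\pi>T^2$ and is therefore positive at the end. Some machine thus has $z_i\ge2\eps T$ and $P_i=T$. For this machine, $z_i-\eps P_i\ge\eps T=\Omega(\eps^{-1}\ln\ell)=\Omega(\Gamma(\eps,\ell))$.

\medskip\noindent\emph{Case 2: $\eps<\ell^{-1/10}$.}
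Let $s=\lfloor\min\{1/\eps,\sqrt\ell\}/22\rfloor$, with $1/0=\infty$. For large $m$ we have $s\ge2$. We first describe a \emph{duel} between two machines. As in the envy lower bound of Benad\`e et al.~\cite{BKPP18}, the sizes depend on the current imbalance.

Let $y_1,y_2$ be the changes in score since the duel began, and let $d=y_1-y_2$. While $\max\{y_1,y_2\}<s$, release a job of size $1-d/(8s)$ on the first machine and $1+d/(8s)$ on the second. This changes $d$ by $\pm2$ and $y_1+y_2$ by $\mp d/(4s)$. Hence $y_1+y_2+d^2/(16s)$ grows by exactly $1/(4s)$ with each job. After $t$ jobs, provided that $|d|\le4s$,
\[
2\max\{y_1,y_2\}=\frac t{4s}-\frac{d^2}{16s}+|d|\ge\frac t{4s}+\frac34|d| .
\]
So whenever the duel continues, $t<8s^2$ and $|d|<8s/3$. The next sizes then lie in $[2/3,4/3]$, and $|d|\le4s$ is maintained. The duel thus ends after at most $8s^2$ jobs. One machine has then gained at least $s$ in score, while its $P_i$ has grown by at most $11s^2$.

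Play a knockout tournament of duels on $2^R$ machines, where $R=\lfloor\log_2(\ell/(16s^2))\rfloor$. In each duel, a machine that gained at least $s$ advances. This uses at most $\ell/2$ jobs. Since $\eps s\le1/22$, the last machine has
\[
z_i-\eps P_i\ge R(s-11\eps s^2)\ge Rs/2 .
\]
We have $\ell/(16s^2)\ge30\max\{1,\eps^2\ell\}$, and hence $R\ge\max\{1,\ln(1+\eps\sqrt\ell)\}$. If $\eps\sqrt\ell\le1$, then $Rs=\Omega(\sqrt\ell)$. Otherwise $Rs=\Omega(\eps^{-1}\ln(1+\eps\sqrt\ell))$. In both cases $Rs=\Omega(\Gamma(\eps,\ell))$.
\end{proof}

For goods, added items can be traded for a factor, which settles Prop1 as well.

\begin{corollary}\label{cor:prop1}
For additive goods under eligibility constraints and an oblivious adversary, a randomized online algorithm achieves $O(\log\log m)$-Prop1 with probability at least $1-1/m$. No algorithm guarantees $o(\log\log m)$-Prop1 with constant probability, even for unit values.
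\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} with $\eps=1$ gives $2$-Prop$c$ with $c=O(\log\log m)$. Adding only the best of the $c$ goods gives $2c$-Prop1.

For the lower bound, play a knockout tournament on $2^R$ machines with $R=\lfloor\log_2(\ell/2)\rfloor$. Each match is a single unit good, and the machine that does not receive it advances. The last machine has no good and share $R/2$, so it violates $\alpha$-Prop1 for every $\alpha<R/2$. Apply Lemma~\ref{lem:guess}.
\end{proof}

\section{Conclusion}

Against an oblivious adversary, eligibility constraints and general additive valuations need not cost any agent a large fraction of its share. For any fixed accuracy, $O(\log\log m)$ items absorb the loss with high probability, for goods and chores alike. An additive bound of the same order holds for rounding arbitrary fractional assignments.

For $\eps<(\ln m)^{-1/10}$, our lower bound uses machine-dependent sizes, and we do not determine the trade-off for identical valuations in that range. The carpool bounds of~\cite{AAN98,Lei26} suggest $\eps^{-1}\log(1+\eps(\log m)^{1/3})$. It would also be useful to replace the fixed point in Lemma~\ref{lem:kernel} by a closed formula, with a view to a fast exact implementation.

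\appendix
\section{Omitted Proofs}\label{app:omitted}

\begin{proof}[Proof of Lemma~\ref{lem:conj}]
Put $y=\beta\sqrt\ell$, and note that $\ln(1+y^2)\le2\ln(1+y)$. If $V\ge\beta^{-2}$, then
\[
g(V,\ell)\le\sqrt{V\ln(1+y^2)}\le\beta V+\frac{\ln(1+y^2)}{4\beta}\le\beta V+\Gamma(\beta,\ell).
\]
Otherwise $g(V,\ell)\le g(\beta^{-2},\ell)=\beta^{-1}\sqrt{\ln(1+y^2)}$, and it suffices to show $\sqrt{\ln(1+y^2)}\le2\ln(1+y)$. For $y\le1$, the left side is at most $y\le2\ln(1+y)$. For $y\ge1$, the inequality follows from $2\ln(1+y)\ge1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:couple}, following~\cite{AA26}]
Let $a_r$ and $b_r$ be the probabilities of $1$ and $-1$ in law $r$. Put $\pi=(\sum_r(a_r+b_r)-1)/2$. Since $a_r+b_r\in[1/3,2/3]$, we have $0\le\pi\le a_r+b_r$ for each $r$. So the intervals $[\pi-\min\{\pi,b_r\},\,\min\{\pi,a_r\}]$ are nonempty. Each of $\sum_ra_r$ and $\sum_rb_r$ is at most $1$, and hence each is at least $2\pi$. The upper endpoints therefore sum to at least $\pi$, and the lower endpoints to at most $2\pi$. Choose points $y_r$ in the intervals with $\pi\le\sum_ry_r\le2\pi$.

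With probability $\pi$, make all three values nonzero and not all equal, with value $r$ equal to $1$ with conditional probability $y_r/\pi$. This is possible because the vertices of $\{p\in[0,1]^3:1\le\sum_rp_r\le2\}$ are the six nonconstant $0/1$ vectors. In the remaining outcomes exactly one value is nonzero. Value $r$ alone is $1$ with probability $a_r-y_r$, and it alone is $-1$ with probability $b_r-\pi+y_r$. These six probabilities sum to $1-\pi$, and the marginals are as required.
\end{proof}

\end{document}
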